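\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{How Far Can the Randomized SVD Be Improved?\\ Sharp Constants for Gram Queries on Power-Law Spectra with Exponent at Least One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Akhtiamov, Ghane and Hassibi gave an asymptotic formula for the error of the randomized SVD (RSVD) and evaluated it for singular values $\sigma_j=j^{-\alpha}$. We ask how much smaller the error can be made at the same cost. The RSVD of rank $k$ can be implemented with $k$ Gram queries $x\mapsto(Ax,A^TAx)$. For $\alpha\ge1$ and spectra within a factor $1+o(1)$ of the power law, we determine the asymptotically smallest worst-case error of an algorithm that makes $k$ adaptive Gram queries and returns a matrix of any rank. In the Schatten $p$-norm, $2\le p\le\infty$, it is $\|\cos\|_{L^p}/\|\cos\|_{L^{1/\alpha}}$ times the error of the rank-$k$ SVD. A block Krylov method with a bounded number of passes comes arbitrarily close to this constant. For $\alpha=1$ the lower bound holds for arbitrary products with $A$ and $A^T$. With $N$ products, the optimal spectral error is then asymptotic to $\pi/N$, and the optimal squared Frobenius error to $\pi^2/(4N)$, half the value given by the RSVD formula. The lower bounds come from a finite-dimensional comparison theorem for non-Gaussian rotation-invariant ensembles.
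\end{abstract}

\section{Introduction}

When a matrix is accessible only through matrix-vector products, the cost of a low-rank approximation is measured by the number of products. The randomized SVD \cite{HMT} builds an approximation of rank $k$ from $k$ products with $A$ and $k$ with $A^T$. Akhtiamov, Ghane and Hassibi \cite{AGH} describe its error precisely, with and without a polynomial filter. On the power law $\sigma_j=j^{-\alpha}$, their formula exceeds the Eckart--Young bound by a constant factor. They show that filters of growing degree remove this factor, but such filters also multiply the cost. This leaves open how much of the factor is forced by the budget. We answer that question for $\alpha\ge1$, for spectra within a factor $1+o(1)$ of the power law, and for all adaptive algorithms in which each product with $A^T$ is applied to the result of a product with $A$. For $\alpha=1$, the exponent in the experiments of \cite{AGH}, we answer it with no restriction on the products. In that case the RSVD formula gives $\pi^2/4$ times the Eckart--Young value of the squared Frobenius error, and the best possible factor is $\pi^2/8$.

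\section{Preliminaries}

\subsection{Queries and algorithms}

An algorithm receives an unknown $A\in\R^{n\times d}$ and chooses each query as a measurable function of a random seed and the earlier answers. The seed and the answers form the \emph{transcript}. The output $\hat A$ is any measurable function of the transcript, with no constraint on its rank. We consider two kinds of query.
\begin{itemize}
\item An \emph{unrestricted product} returns $Ax$ or $A^Ty$. The algorithm chooses the side and the vector.
\item A \emph{Gram query} returns $Ax$ and $A^TAx$, at the cost of two products.
\end{itemize}
Gram queries $x_1,\dots,x_k$ determine $PA$, where $P$ is the orthogonal projector onto the span of the $Ax_i$. Independent Gaussian queries give the RSVD. A filter $\sum_{j=1}^hc_j(AA^T)^{j-1}A$ costs $h$ Gram queries per column. Block Krylov iteration on $A^TA$ also fits the model, with any rule for restarting or deflation. Our upper bound uses the following variant.

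\begin{algorithm}[h]
\KwIn{$A\in\R^{n\times d}$, depth $D$, even block width $w$, integer $q\ge1$}
\KwOut{Approximation $\hat A$}
Sample a standard Gaussian $\Omega\in\R^{d\times w}$ and query the columns of $(A^TA)^l\Omega$ for $0\le l<D$.\\
Let $R=(I-P)A$, where $P$ projects onto the span of the vectors $Ax$ obtained so far.\\
Put $r=\lceil wD/q^2\rceil$. Sample a standard Gaussian $\Omega'\in\R^{d\times 2r}$ and query the columns of $(R^TR)^l\Omega'$ for $0\le l\le q$.\\
Return the projection of $A$ onto the span of all the vectors $Ax$ obtained.
\caption{Block Krylov iteration followed by a narrow power iteration}
\label{alg}
\end{algorithm}

The third step is possible because $R^TR=A^TA-(PA)^T(PA)$ and $PA$ is known. The algorithm makes $wD+2r(q+1)$ Gram queries in $D+q+1$ rounds.

\subsection{Related Works}

The unfiltered formula of \cite{AGH} appears in \cite{DLLM} under a stable rank assumption. Epperly and Webber \cite{EW} prove that rotation-invariant test matrices are minimax optimal for the RSVD among test matrices drawn independently of the input. Upper bounds for Krylov methods are given in \cite{MM,TW,CEMMR}. We will use the following classical bound.

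\begin{theorem}[Theorems 9.2 and 10.6 in \cite{HMT}]\label{thm:hmt}
Let $R\in\R^{n\times d}$ and $2\le r\le\min(n,d)/2$. Let $\Omega'\in\R^{d\times2r}$ be standard Gaussian, and let $P'$ project onto the range of $(RR^T)^qR\Omega'$. Then, in the spectral norm,
\[
\E\|(I-P')R\|^{2q+1}\le3\sigma_{r+1}(R)^{2q+1}+4\Bigl(\frac1r\sum_{j>r}\sigma_j(R)^{4q+2}\Bigr)^{1/2}.
\]
\end{theorem}

Lower bounds against adaptive algorithms for PCA and low-rank approximation are proved in \cite{SER,BCW,BN} and, most recently, in \cite{Zhang}. They concern the order of the query complexity over all spectra. The closest antecedent of our method is the observation of Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} that adaptive queries to a Wishart matrix leave a smaller Wishart matrix. Its rectangular version is the main tool of \cite{Zhang}.

The limiting distribution of the Ritz values of single-vector Lanczos is described by a constrained equilibrium problem \cite{Rak,Kui}; see also \cite{KVA} for infinite discrete sets. Our constant is the one suggested by that theory, and our upper bound adapts its ideas to blocks of width proportional to $k$. The representation of equilibrium measures as mixtures of arcsine laws is also classical \cite{BR}.

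Our contribution differs from these works in three respects.
\begin{enumerate}
\item \textbf{Sharp constants against adaptive algorithms.} We know of no earlier lower bound for low-rank approximation that identifies the leading constant on these spectra.
\item \textbf{A prescribed spectrum.} Every singular value of our hard inputs is within a factor $1+o(1)$ of $j^{-\alpha}$.
\item \textbf{Non-Gaussian ensembles.} The Wishart identity of \cite{BHSW,Zhang} becomes the equality case of an inequality that holds for every potential $V$ with $sV'(s)$ concave.
\end{enumerate}

\section{Main Results}

\begin{definition}[Power-law sequence]
Fix $\alpha>1/2$. A sequence of matrices $A$, indexed by $k\to\infty$, is a \emph{power-law sequence} if the ranks $m$ and the singular values satisfy
\[
m/k\to\infty,\qquad \max_{j\le m}|j^\alpha\sigma_j(A)-1|\to0 .
\]
\end{definition}

For $2\le p\le\infty$ let $\|\cdot\|_p$ be the Schatten norm, so that $p=2$ is the Frobenius norm and $p=\infty$ is the spectral norm. Put
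\[
\OPT_p(k)=\Bigl(\sum_{j>k}j^{-\alpha p}\Bigr)^{1/p}\sim\frac{k^{1/p-\alpha}}{(\alpha p-1)^{1/p}},\qquad \OPT_\infty(k)=(k+1)^{-\alpha}.
\]
On a power-law sequence this is asymptotic to the error of the rank-$k$ SVD. With $\vartheta$ uniform on $[0,\pi]$, write $\|\cos\|_s=(\E|\cos\vartheta|^s)^{1/s}$ and $\|\cos\|_\infty=1$. Define
\[
\Lambda_p(\alpha)=\frac{\|\cos\|_p}{\|\cos\|_{1/\alpha}} .
\]

\subsection{Main Theorems}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $2\le p\le\infty$, and fix an algorithm for each $k$ and each input size. Assume that either
\begin{itemize}
\item[(a)] $\alpha\ge1$ and the algorithms make at most $k$ Gram queries, or
\item[(b)] $\alpha=1$ and the algorithms make at most $2k$ unrestricted products.
\end{itemize}
Then there is a power-law sequence on which
\[
\liminf_{k\to\infty}\frac{\E\|A-\hat A\|_p^2}{\OPT_p(k)^2}\ge\Lambda_p(\alpha)^2 .
\]
\end{theorem}

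\begin{theorem}[Upper bound]\label{thm:upper}
Let $\alpha>1/2$, $2\le p\le\infty$ and $\varepsilon>0$. There are $D$ and $q$, depending only on $\alpha,p,\varepsilon$, and widths $w=w(k)$ such that Algorithm~\ref{alg} makes at most $k$ Gram queries for large $k$ and satisfies, on every power-law sequence,
\[
\limsup_{k\to\infty}\frac{\E\|A-\hat A\|_p^2}{\OPT_p(k)^2}\le\Lambda_p(\alpha)^2+\varepsilon .
\]
\end{theorem}

The output in Theorem~\ref{thm:upper} has rank at most $k$, whereas Theorem~\ref{thm:lower} allows any rank. Theorem~\ref{thm:lower} rests on a statement that holds in every finite dimension.

\begin{definition}[Invariant ensemble]
For $V\in C^1[0,\infty)$, let $\cE_{n,d}(V)$ be the law on $\R^{n\times d}$ with density proportional to $\exp(-\tr V(A^TA))$, provided that this function is integrable.
\end{definition}

A random matrix $Z$ \emph{dominates} $Z'$ if $\E F(\sigma(Z))\ge\E F(\sigma(Z'))$ for every bounded, measurable, coordinatewise nondecreasing $F$. Here $\sigma(\cdot)$ is the ordered list of singular values, padded with zeros. From now on we assume that an algorithm uses its whole budget and that its queries on each side are linearly independent. This loses nothing, because a dependent query has a known answer and can be replaced by a new one.

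\begin{theorem}[Comparison theorem]\label{thm:comp}
Let $A\sim\cE_{n,d}(V)$ with $n\ge d$. In each of the following cases there is a function $\bar A$ of the transcript such that, conditionally on the transcript, $Z=A-\bar A$ has the same law as $-Z$ and dominates the stated ensemble.
\begin{itemize}
\item[(a)] If $sV'(s)$ is concave and the algorithm makes $k<d$ Gram queries, then $Z$ dominates $\cE_{n-k,d-k}(V)$.
\item[(b)] If $V(s)=\kappa\log(1+s/\tau)$ with $\kappa,\tau>0$, and the algorithm makes fewer than $d$ unrestricted products, then $Z$ dominates $\cE_{n-k_1,d-k_2}(V)$. Here $k_1$ and $k_2$ count the products with $A^T$ and with $A$ in the transcript.
\end{itemize}
\end{theorem}

\subsection{Implications}

Since $\|\cos\|_1=2/\pi$ and $\|\cos\|_2^2=1/2$, Theorems~\ref{thm:lower}(b) and~\ref{thm:upper} give the following.

\begin{corollary}
Let $\alpha=1$ and allow $N=2k$ unrestricted products. In the worst case over power-law sequences, the optimal mean squared Frobenius error is asymptotic to $\pi^2/(4N)$, and the optimal root mean square spectral error is asymptotic to $\pi/N$.
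\end{corollary}

Thus $(\pi+o(1))r$ products are necessary and sufficient to reach spectral error $\sigma_r$ on this class.

\begin{remark}[The RSVD]\label{rem:rsvd}
The prediction $\tilde\Theta$ of \cite{AGH} for the squared Frobenius error solves $\sum_j\sigma_j^2/(\tilde\Theta+k\sigma_j^2)=1$. For the power law, comparison with an integral gives $\tilde\Theta\sim k\,(k\sinc\frac{\pi}{2\alpha})^{-2\alpha}$, where $\sinc x=\sin x/x$. (The leading factor $k$ is missing from the display in \cite[Corollary~1]{AGH}.) Hence
\[
\frac{\tilde\Theta}{\OPT_2(k)^2}\to\frac{2\alpha-1}{\sinc(\pi/2\alpha)^{2\alpha}} .
\]
This limit equals $2\Lambda_2(1)^2$ at $\alpha=1$ and is unbounded in $\alpha$. In contrast, $\Lambda_2(\alpha)^2<2$ for every $\alpha$, because $\|\cos\|_{1/\alpha}>\exp\E\log|\cos\vartheta|=1/2$. None of our theorems uses the formula for $\tilde\Theta$.
\end{remark}

\begin{remark}[Polynomial filters]
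With a budget of $k$ Gram queries, an odd filter of degree $2h-1\ge3$ yields rank at most $k/h$. By the Eckart--Young theorem its squared Frobenius error is at least $(1-o(1))2^{2\alpha-1}\OPT_2(k)^2$. For $\alpha\ge1$ this factor is at least $2$, so no such filter is optimal for its cost.
\end{remark}

\section{Our Approach}

\subsection{Proof of Theorem \ref{thm:comp}}

Adaptivity affects which linear measurements are taken, but not the form of the posterior.

\begin{lemma}\label{lem:post}
Let $A$ have density $f$. Given the transcript, the law of $A$ is almost surely proportional to $f$ times Lebesgue measure on the affine space of matrices consistent with the transcript.
\end{lemma}
\begin{proof}
Fix the seed and induct on the number of products. Given the past, the next product is a fixed linear map on the current affine space. By Fubini's theorem, conditioning on its value restricts the density to a fiber of that map.
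\end{proof}

Choose orthonormal bases, determined by the transcript, whose first vectors span the left queries and the right queries respectively. In these bases
\[
A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&X\end{pmatrix}.
\]
The transcript determines every block except $X$. By Lemma~\ref{lem:post}, $X$ has conditional density proportional to $\exp(-\tr V(A^TA))$.

\begin{proof}[Proof of part (a)]
The left queries are the vectors $Ax_i$, and $A$ has full column rank almost surely. So $A_{21}=0$ and $A_{11}$ is an invertible $k\times k$ matrix. Therefore
\[
M:=A^TA=M_0+\begin{pmatrix}0&0\\0&X^TX\end{pmatrix},\qquad M_0=(A_{11}\ A_{12})^T(A_{11}\ A_{12}).
\]
The density of $X$ is even, and we define $\bar A$ by replacing $X$ with $0$. The Schur complement of the upper left block of $M$ is $X^TX$, so
\begin{equation}\label{eq:schur}
(M^{-1})_{22}=(X^TX)^{-1}.
\end{equation}

Write $X^TX=O\diag(\lambda)O^T$. The ordered squared singular values of $\cE_{n-k,d-k}(V)$ have density proportional to
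\begin{equation}\label{eq:f0}
f_0(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)_+\prod_i\lambda_i^{(n-d-1)/2}e^{-V(\lambda_i)}
\end{equation}
on the positive orthant. By the same change of variables, those of $X$ have density proportional to $f_0\Psi$, where
\[
\Psi(\lambda)=\int\exp\Bigl(\sum_iV(\lambda_i)-\tr V(M)\Bigr)\,dO
\]
and $dO$ is Haar measure.

We claim that $\Psi$ is nondecreasing in each coordinate on the whole orthant. Fix $O$, and let $u$ be its $i$th column preceded by $k$ zeros. Then $\partial_{\lambda_i}\tr V(M)=u^TV'(M)u$. Let $(s_j,e_j)$ be the eigenpairs of $M$, and put $c_j=\lambda_i\langle u,e_j\rangle^2/s_j\ge0$. By \eqref{eq:schur},
\[
\sum_jc_j=\lambda_i\,u^TM^{-1}u=1,\qquad\sum_jc_js_j=\lambda_i .
\]
Jensen's inequality for the concave function $sV'(s)$ gives
\[
\lambda_i\,u^TV'(M)u=\sum_jc_j\,s_jV'(s_j)\le\lambda_iV'(\lambda_i).
\]
So the integrand of $\Psi$ is nondecreasing in $\lambda_i$, which proves the claim. In particular $\Psi\ge\Psi(0)>0$, and so $f_0$ is integrable.

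Each factor of $f_0$ is a function of one coordinate or a log-concave function of a difference of two coordinates. Hence $f_0(\lambda\vee\lambda')f_0(\lambda\wedge\lambda')\ge f_0(\lambda)f_0(\lambda')$. Under a density with this property, nondecreasing functions are nonnegatively correlated; this is the FKG inequality in the form of \cite{KR}. Thus $\E_{f_0}[F\Psi]/\E_{f_0}[\Psi]\ge\E_{f_0}[F]$ for every bounded nondecreasing $F$, as required.
\end{proof}

\begin{proof}[Proof of part (b)]
The ensemble is a matrix $t$ distribution, and we use the classical computation of its conditional laws \cite{Dickey}. Rescale so that $\tau=1$. The density is proportional to $\det(I+A^TA)^{-\kappa}$. Define
\[
W=I+(A_{11}\ A_{12})^T(A_{11}\ A_{12}),\qquad X_0=A_{21}W_{11}^{-1}W_{12},
\]
\[
L=I+A_{21}W_{11}^{-1}A_{21}^T,\qquad S=W_{22}-W_{21}W_{11}^{-1}W_{12}.
\]
These matrices are determined by the transcript. We have $L\succeq I$, and $S\succeq I$ because $S^{-1}=(W^{-1})_{22}\preceq I$. Sylvester's identity and block inversion give
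\begin{align*}
\det(I+A^TA)&=\det W\,\det\bigl(L+(X-X_0)S^{-1}(X-X_0)^T\bigr)\\
&=\det W\,\det L\,\det(I+X'^TX'),\qquad X'=L^{-1/2}(X-X_0)S^{-1/2}.
\end{align*}
So $X'$ has conditional law $\cE_{n-k_1,d-k_2}(V)$. Define $\bar A$ by replacing $X$ with $X_0$. The matrix $X-X_0=L^{1/2}X'S^{1/2}$ has an even law, and each of its singular values is at least the corresponding singular value of $X'$.
\end{proof}

\subsection{An ensemble that fits inside the power law}

Put $\gamma=1/(2\alpha)$, $B=\|\cos\|_{1/\alpha}^{-2}\ge1$ and $b(t)=Bt^{-2\alpha}$. On a power-law sequence, the numbers $x_j=k^{2\alpha}\sigma_j^2$, each given mass $1/k$, approach the measure $\rho$ on $(0,\infty)$ with $\rho((x,\infty))=x^{-\gamma}$. Let $\omega_b$ be the law of $b\cos^2\vartheta$, that is, the arcsine law on $[0,b]$. Then
\begin{equation}\label{eq:rho}
\rho=\int_0^\infty\omega_{b(t)}\,dt,
\end{equation}
because the right side gives $(x,\infty)$ the mass $\E(B\cos^2\vartheta/x)^\gamma=x^{-\gamma}$. We will see that $k$ well-chosen queries remove the part $t\le1$ of this integral. Accordingly, let
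\[
\nu=\int_0^1\omega_{b(t)}\,dt .
\]
The remainder $\rho-\nu$ has support $[0,B]$, and
\begin{equation}\label{eq:moment}
B=\Lambda_\infty(\alpha)^2,\qquad\int x^{p/2}\,d(\rho-\nu)=\|\cos\|_p^p\int_1^\infty b(t)^{p/2}dt=\frac{\Lambda_p(\alpha)^p}{\alpha p-1}\quad(p<\infty).
\end{equation}
We also need the logarithmic potential of the arcsine law. For $s\ge0$,
\begin{equation}\label{eq:green}
\int\log|s-y|\,d\omega_b(y)=\log\frac b4+G_b(s),\qquad G_b(s)=\mathbf 1_{s>b}\int_b^s\frac{dx}{\sqrt{x(x-b)}} .
\end{equation}

For the rest of this section let $\alpha\ge1$. Let $\zeta$ have law $\mathrm{Beta}(\gamma,\frac12-\gamma)$, with $\zeta=1$ if $\alpha=1$. This is where the restriction on $\alpha$ enters. Euler's integral for ${}_2F_1(\frac12,\gamma;\frac12;-x)$ reads
\begin{equation}\label{eq:euler}
\E(1+\zeta x)^{-1/2}=(1+x)^{-\gamma},\qquad x\ge0 .
\end{equation}
Fix an integer $J\ge3$, and set
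\[
K=J+\frac1J,\qquad\tau=b(K),\qquad V(s)=K\,\E\log\Bigl(1+\frac{\zeta s}\tau\Bigr),\qquad\mu_t=\int_t^K\omega_{b(u)-\tau}\,du .
\]
The function $sV'(s)=K\,\E[\zeta s/(\tau+\zeta s)]$ is concave, and $V(s)\sim K\log s$ as $s\to\infty$.

\begin{lemma}\label{lem:ens}
Fix $t\in(0,K)$. Then $\mu_t\le\rho$. Moreover, let $\kappa=d/(K-t)$ and let $s_1,\dots,s_d$ be the squared singular values of $\cE_{d+1,d}(\kappa V)$. As $d\to\infty$, we have $\kappa^{-1}\sum_i\delta_{s_i}\to\mu_t$ weakly and $\max_is_i\to b(t)-\tau$, both in probability.
\end{lemma}

The proof is in the Appendix.

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Keep $J$ fixed and let $k\to\infty$.

\emph{The input.} Let $d=Jk$ and draw $C\sim\cE_{d+1,d}(kV)$. Lemma~\ref{lem:ens} applies to $C$ with $t=1/J$ and $\kappa=k$. We complete its spectrum with a deterministic diagonal block. Since $\mu_{1/J}\le\rho$, the function $F(x)=(\rho-\mu_{1/J})((x,\infty))$ is continuous and nonincreasing, with limits $\infty$ and $0$. Let $z_i$ be the largest solution of $F(z_i)=i/k$. Then $z_i\to0$ as $i\to\infty$. Choose $m=m(k)$ so large that $m/k\to\infty$ and $z_{m-d}<\sigma_d(C)^2$ with probability $1-o(1)$. Set
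\[
A=k^{-\alpha}\bigl(C\oplus\diag(\sqrt{z_1},\dots,\sqrt{z_{m-d}})\bigr)\in\R^{(m+1)\times m}.
\]

\emph{Its spectrum.} The numbers $x_j=k^{2\alpha}\sigma_j(A)^2$ are almost surely distinct. With probability $1-o(1)$, they are all at least $z_{m-d}$, and $\sigma_1(C)^2<b(1/J)$. On this event, every $x_j>b(1/J)$ equals $z_j=(j/k)^{-2\alpha}$ exactly. For $x\ge z_{m-d}$, the diagonal block contributes $\lfloor kF(x)\rfloor$ values in $[x,\infty)$. Since $\mu_{1/J}$ has no atoms, Lemma~\ref{lem:ens} gives
\[
\sup_{x\ge z_{m-d}}\bigl|k^{-1}\#\{j:x_j\ge x\}-x^{-\gamma}\bigr|\to0\quad\text{in probability}.
\]
Apply this at $x=x_j\le b(1/J)$, where $x^{-\gamma}$ is bounded below. It gives $j/k=(1+o(1))x_j^{-\gamma}$ uniformly in such $j$. Hence there are $\delta_k\to0$ such that, with probability $1-o(1)$, $A$ lies in
\[
\mathcal P_k=\Bigl\{A\in\R^{(m+1)\times m}:\max_{j\le m}|j^\alpha\sigma_j(A)-1|\le\delta_k\Bigr\}.
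\]

\emph{The unknown part.} A query to $A$ is simulated by one query of the same kind to $C$. Let $Z=C-\bar C$ be given by Theorem~\ref{thm:comp}.

In case (a), $Z$ dominates $\cE_{d-k+1,d-k}(kV)$. This is the ensemble of Lemma~\ref{lem:ens} with $\kappa=k$ and $t=1+1/J$.

In case (b), $V(s)=K\log(1+s/\tau)$, and $Z$ dominates $\cE_{d+1-k_1,d-k_2}(kV)$ with $k_1+k_2=2k$. Delete $k_2$ rows and $k_1$ columns from the latter matrix, which cannot increase any singular value. Each deletion lowers the coefficient of $\log(1+s/\tau)$ by $1/2$. Indeed, for $M\succ0$, the integral $\int\det(M+zz^T)^{-c}dz$ is a constant multiple of $(\det M)^{-c+1/2}$. The remaining matrix has law $\cE_{d-2k+1,d-2k}(\kappa V)$ with $\kappa=k(K-1)/K$. This is the ensemble of Lemma~\ref{lem:ens} with $t=(1+1/J)K/(K-1)$.

In both cases $\kappa/k$ and $t$ depend only on $J$. They tend to $1$ as $J\to\infty$, while $\tau\to0$. So $b(t)-\tau\to B$, and for finite $p$,
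\[
\int x^{p/2}d\mu_t=\|\cos\|_p^p\int_t^K(b(u)-\tau)^{p/2}du\to\int x^{p/2}d(\rho-\nu).
\]
By Lemma~\ref{lem:ens} and \eqref{eq:moment}, there are $\varepsilon_J\to0$ such that, for each fixed $J$, with probability $1-o(1)$,
\begin{equation}\label{eq:Z}
k^{-2\alpha}\|Z\|_p^2\ge(\Lambda_p(\alpha)^2-\varepsilon_J)\,\OPT_p(k)^2 .
\end{equation}

\emph{The error.} Let $A^-$ be obtained from $A$ by replacing $Z$ with $-Z$. The pairs $(A,\hat A)$ and $(A^-,\hat A)$ have the same law, and
\[
\|A-\hat A\|_p^2+\|A^--\hat A\|_p^2\ge\tfrac12\|A-A^-\|_p^2=2k^{-2\alpha}\|Z\|_p^2 .
\]
With probability $1-o(1)$, both $A$ and $A^-$ lie in $\mathcal P_k$ and \eqref{eq:Z} holds. Integrating over this event gives
\[
\E\bigl[\|A-\hat A\|_p^2\,\mathbf 1_{A\in\mathcal P_k}\bigr]\ge(\Lambda_p(\alpha)^2-\varepsilon_J-o(1))\,\OPT_p(k)^2 .
\]
So some fixed matrix in $\mathcal P_k$ satisfies the same bound, with the expectation taken over the seed alone. Letting $J\to\infty$ slowly enough with $k$ produces the required power-law sequence.
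\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

The Krylov stage leaves a residual whose spectrum is close to $\rho-\nu$. We prove this in the Appendix.

\begin{proposition}\label{prop}
Let $\alpha>1/2$ and $\varepsilon>0$. Let $h$ be a function on $[0,\infty)$ such that $h(0)=0$ and $h(x)/\log(1+x)$ extends continuously to $[0,\infty]$. There is $D_0$ such that the following holds for each $D\ge D_0$. On any power-law sequence with $k=wD$ and $w$ even, the numbers $y_j=k^{2\alpha}\sigma_j(R)^2$ from Algorithm~\ref{alg} satisfy
\[
\Bigl|\frac1k\sum_jh(y_j)-\int h\,d(\rho-\nu)\Bigr|\le\varepsilon
\]
with probability tending to one as $k\to\infty$.
\end{proposition}

The proposition allows a few large singular values to remain. The power iteration removes them.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
First let $k=wD$ denote the cost of the Krylov stage alone. We fix $q$, then take $D$ large, and then let $k\to\infty$. Write $o_q(1)$ for a quantity that tends to $0$ as $q\to\infty$. Put $y_j'=k^{2\alpha}\sigma_j(A-\hat A)^2$, so that $y_j'\le y_j\le x_j$. For large $k$ we have $x_{r+1}\le2q^{4\alpha}$ and $r^{-1}\sum_{j>r}x_j\le C_\alpha q^{4\alpha}$.

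The final subspace contains the ranges of $P$ and of $(RR^T)^qR\Omega'$. Theorem~\ref{thm:hmt} therefore gives $\E[(y_1')^{q+1/2}\mid\Omega]\le C'_\alpha q^{2\alpha}y_{r+1}^q$. By Jensen's inequality,
\[
\E[y_1'\mid\Omega]\le(C'_\alpha q^{2\alpha})^{2/(2q+1)}\,y_{r+1}^{2q/(2q+1)} .
\]
Apply Proposition~\ref{prop}, with tolerance $q^{-2}$, to a continuous $h\ge0$ that vanishes on $[0,B]$ and equals $1$ beyond $B+1/q$. It shows that $y_{r+1}\le B+1/q$ with probability $1-o(1)$. Since $y_{r+1}$ is bounded,
\begin{equation}\label{eq:top}
\limsup_k\E y_1'\le B+o_q(1).
\end{equation}

For finite $p\ge2$, take $h(x)=\min(x,2q^{4\alpha})^{p/2}$. Then
\[
\Bigl(\frac1k\sum_j(y_j')^{p/2}\Bigr)^{2/p}\le\Bigl(\frac rk\Bigr)^{2/p}y_1'+\Bigl(\frac1k\sum_jh(y_j)\Bigr)^{2/p}.
\]
By \eqref{eq:top}, the first term contributes $o_q(1)$ to the limiting expectation. The second term is bounded, because $y_j\le x_j$, and Proposition~\ref{prop} applies to it with tolerance $1/q$. By \eqref{eq:moment} we obtain, for each $p\in[2,\infty]$,
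\[
\limsup_k\frac{\E\|A-\hat A\|_p^2}{\OPT_p(k)^2}\le\Lambda_p(\alpha)^2+o_q(1).
\]

For large $w$ the total cost is at most $(1+5/q)wD$. Given a total budget $k$, take the largest even $w$ with $(1+5/q)wD\le k$. Then $\OPT_p(wD)/\OPT_p(k)\to1+O(1/q)$, and a large enough $q$ completes the proof.
\end{proof}

\section{Numerical values}

The table evaluates the closed forms above; it does not report simulations. The first row is the limit in Remark~\ref{rem:rsvd}. The other two rows are optimal for $k$ Gram queries. All entries are relative to the rank-$k$ SVD.

\begin{center}
\begin{tabular}{l|ccccc}
$\alpha$ & $1$ & $3/2$ & $2$ & $3$ & $\to\infty$\\\hline
RSVD formula, squared Frobenius error & 2.47 & 3.54 & 4.57 & 6.59 & $\infty$\\
Optimal squared Frobenius error, $\Lambda_2^2$ & 1.23 & 1.38 & 1.48 & 1.60 & 2\\
Optimal spectral error, $\Lambda_\infty$ & 1.57 & 1.66 & 1.72 & 1.79 & 2
\end{tabular}
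\end{center}

\section{Conclusion and Future Work}

On power-law sequences with $\alpha\ge1$, the error of the RSVD can be lowered to $\Lambda_p(\alpha)$ times the Eckart--Young bound with the same number of Gram queries, and no further. For $\alpha=1$, unrestricted products do not help. Our lower bound has three limitations. It does not cover unrestricted products for $\alpha>1$, where the posterior need not have a center of symmetry. It does not cover $1/2<\alpha<1$, where the mixture \eqref{eq:euler} is unavailable. Finally, it lets the singular values vary by factors $1+o(1)$, so it does not address an algorithm that is promised their exact values.

\section{Appendix}

\subsection{Technical Lemmata}

\begin{proof}[Proof of Lemma \ref{lem:ens}]
The inverse of $u\mapsto b(u)-\tau$ is
\[
u(\beta)=B^\gamma(\beta+\tau)^{-\gamma}=K(1+\beta/\tau)^{-\gamma}=K\,\E(1+\zeta\beta/\tau)^{-1/2},
\]
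where the last step is \eqref{eq:euler}. So $\mu_t$ mixes the laws $\omega_\beta$ with density at most $\gamma B^\gamma(\beta+\tau)^{-\gamma-1}$. By \eqref{eq:rho}, $\rho$ mixes them with density $\gamma B^\gamma\beta^{-\gamma-1}$. Thus $\mu_t\le\rho$.

For $\theta,x>0$ we have the elementary integral
\[
\int_0^x\frac{-\partial_\beta(1+\beta/\theta)^{-1/2}}{\sqrt{x(x-\beta)}}\,d\beta=\frac1{\theta+x}.
\]
Integrate over $x\in(0,s)$, put $\theta=\tau/\zeta$, and average over $\zeta$. This gives $\int_0^KG_{b(u)-\tau}(s)\,du=V(s)$. By \eqref{eq:green},
\[
V(s)-\int\log|s-y|\,d\mu_t(y)=\text{const}+\int_0^tG_{b(u)-\tau}(s)\,du .
\]
The last integral vanishes on the support $[0,b(t)-\tau]$ of $\mu_t$ and is positive beyond it.

We now use \cite[Theorem 1.1 and Proposition 2.1]{BG} in the following form. Let $W$ be continuous on $[0,\infty)$ with $\liminf_{s\to\infty}W(s)/\log s>1$. Let $\mu$ be a probability measure with support $[0,b]$ such that $W(s)-\int\log|s-y|\,d\mu(y)$ is constant on $[0,b]$ and strictly larger beyond. Then, for $d$ points in $[0,\infty)$ with density proportional to $\prod_{i<j}|s_i-s_j|\prod_ie^{-dW(s_i)}$, the empirical measure tends to $\mu$ and the largest point tends to $b$, in probability. By \eqref{eq:f0}, this applies with $W=V/(K-t)$ and $\mu=\mu_t/(K-t)$.
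\end{proof}

From here on $\alpha>1/2$ is arbitrary. By \eqref{eq:green},
\[
\int\log|x-y|\,d\nu(y)=c_0+\phi(x),\qquad c_0=\int_0^1\log\frac{b(t)}4\,dt,\qquad\phi=\int_0^1G_{b(t)}\,dt .
\]
The function $\phi$ is continuous, nonnegative and zero on $[0,B]$. For $x\ge b$ we have $\log(x/b)\le G_b(x)\le\log(4x/b)$, and $G_b(x)-\log(4x/b)\to0$ as $x\to\infty$. Dominated convergence gives $c_0+\phi(x)-\log x\to0$. Since $\rho=\nu$ on $(B,\infty)$, we may define
\[
\Phi=\int\phi\,d\nu=\int\phi\,d\rho,\qquad \mathcal I=\iint\log|x-y|\,d\nu\,d\nu=c_0+\Phi .
\]
Both integrals converge absolutely, because $\log(1+x)$ is $\nu$-integrable. For a finite list $z$, write $\Delta(z)=\prod_{i<j}|z_i-z_j|$.

\begin{lemma}\label{lem:energy}
Let $f$ be continuous on $[0,\infty]$ and let $\varepsilon>0$. There are $c>0$ and $\eta_D\to0$ such that every $z\in(0,\infty)^D$ satisfies
\[
\frac{\log\Delta(z)^2}{D^2}\le\mathcal I-2\Phi+\frac2D\sum_i\phi(z_i)+\eta_D-c\Bigl(\Bigl|\frac1D\sum_if(z_i)-\int f\,d\nu\Bigr|-\varepsilon\Bigr).
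\]
\end{lemma}
\begin{proof}
Let $H(x,x')=\log|x-x'|-\phi(x)-\phi(x')$. Identify $[0,\infty]$ with $[0,1]$ by $\xi=x/(1+x)$. In this coordinate the potential of $\nu$ is
\[
U(\xi)=\int\log|\xi-\xi'|\,d\nu(\xi')=c_0+\phi(x)-\log(1+x)-\int\log(1+x')\,d\nu(x'),
\]
which is continuous on $[0,1]$. Moreover $H=\log|\xi-\xi'|-U(\xi)-U(\xi')+\text{const}$. So $\mathcal H(\mu)=\iint H\,d\mu\,d\mu$ is upper semicontinuous on the compact set of probability measures on $[0,1]$, and $\mathcal H(\nu)=\mathcal I-2\Phi$. If $\mathcal H(\mu)>-\infty$, then
\[
\mathcal H(\mu)-\mathcal H(\nu)=\iint\log|\xi-\xi'|\,d(\mu-\nu)\,d(\mu-\nu).
\]
This is strictly negative for distinct compactly supported probability measures of finite logarithmic energy \cite[Lemma I.1.8]{ST}. By compactness and the boundedness of $f$, there is $c>0$ such that, for all $\mu$,
\[
\mathcal H(\mu)\le\mathcal H(\nu)-c\Bigl(\Bigl|\int f\,d(\mu-\nu)\Bigr|-\varepsilon\Bigr).
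\]

Suppose the empirical measures of lists $z$ with $D\to\infty$ converge to $\mu$. Replacing $H$ by the continuous kernel $\max(H,-\ell)$ and then letting $\ell\to\infty$ shows that $\limsup D^{-2}\sum_{i\ne j}H(z_i,z_j)\le\mathcal H(\mu)$. By compactness again, the last display holds for empirical measures, with $D^{-2}\sum_{i\ne j}H(z_i,z_j)$ on the left and a uniform error $\eta_D\to0$. Finally, $\log\Delta(z)^2=\sum_{i\ne j}H(z_i,z_j)+2(D-1)\sum_i\phi(z_i)$ and $\phi\ge0$.
\end{proof}

Now work in the setting of Proposition~\ref{prop}. In the basis of left singular vectors, the range of $P$ is the range of the $m\times k$ matrix $Y$ with rows
\[
\bigl(x_j^{l+1/2}g_{ja}\bigr)_{0\le l<D,\ 1\le a\le w},\qquad j=1,\dots,m,
\]
where the $g_{ja}$ are independent standard Gaussians. For a set $T$ of $k$ rows, let $\pi_T=\det(Y_T)^2$. Expand this determinant along the $w$ groups of $D$ columns. Each minor is a Vandermonde determinant times a monomial in the $\sqrt{x_j}\,g_{ja}$. The resulting monomials in the $g_{ja}$ are orthonormal, so
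\begin{equation}\label{eq:Epi}
\E\pi_T=\prod_{j\in T}x_j\sum_{(T_1,\dots,T_w)}\ \prod_{a=1}^w\Delta(x_{T_a})^2 .
\end{equation}
The sum runs over ordered partitions of $T$ into sets of size $D$. Below, $C$ denotes constants that depend only on $\alpha$.

\begin{lemma}\label{lem:minor}
There are $\eta_D'\to0$ such that, for each fixed large $D$, with probability tending to one,
\[
\sum_T\pi_T\ge w^k\exp\bigl(kD(\mathcal I-\eta_D')\bigr).
\]
\end{lemma}
\begin{proof}
For $0<s<1$ define $Q(s)$ by $\nu((Q(s),\infty))=s$. Put $v(s)=Q(s)^{-\gamma}$ and $v(0)=0$. Since $\nu\le\rho$, we have $v(s')-v(s)\ge s'-s$ for $s'>s$. Since $\nu([0,x])\le\sqrt{x/B}\le\sqrt x$, we have $v(1-1/D)\le D^2$.

For $0\le l<D$, let cell $l$ consist of the $w$ integers that follow $\lfloor kv(l/D)\rfloor$. The cells are disjoint, and they lie in $\{1,\dots,m\}$ for large $k$. Let $T$ be their union. Consider partitions in which each of $T_1,\dots,T_{w/2}$ takes one index from the first half of every cell, and each remaining set takes one index from the second half of every cell. There are $((w/2)!)^{2D}\ge(w/2e)^k$ such partitions.

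Fix a set $T_a$ in one of them, and let $\bar x_j=(j/k)^{-2\alpha}$. The values $j/k$ for $j\in T_a$ are at most $D^2+1$ and are separated by at least $1/(2D)$. So the $\bar x_j$, their differences and their relative differences are all at least $D^{-C}$. In particular $\log\Delta(x_{T_a})=\log\Delta(\bar x_{T_a})+o(1)$ as $k\to\infty$, uniformly in $T_a$.

Pairs from adjacent cells contribute at least $-CD\log D$ to $\log\Delta(\bar x_{T_a})$. If $i$ and $j$ lie in cells $l$ and $l'\ge l+2$, then
\[
\bar x_i-\bar x_j\ge Q\bigl(\tfrac{l+1}D\bigr)-Q\bigl(\tfrac{l'}D\bigr)\ge|Q(s)-Q(s')|\qquad\text{for }s\in\bigl[\tfrac{l+1}D,\tfrac{l+2}D\bigr],\ s'\in\bigl[\tfrac{l'-1}D,\tfrac{l'}D\bigr].
\]
These squares have disjoint interiors, and their union differs from the triangle $0<s<s'<1$ by a set of area $O(1/D)$. The function $\log|Q(s)-Q(s')|$ is integrable on $(0,1)^2$, with integral $\mathcal I$. Hence, for large $k$, we have $\log\Delta(x_{T_a})^2\ge D^2(\mathcal I-\eta_D'')$ with $\eta''_D\to0$. By \eqref{eq:Epi},
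\[
\E\pi_T\ge(w/2e)^kD^{-Ck}\exp\bigl(kD(\mathcal I-\eta_D'')\bigr).
\]

It remains to show that $\pi_T\ge e^{-Ck}\E\pi_T$ with probability tending to one. Let $N_i$ be the conditional expectation of $\pi_T$ given the first $i$ rows of $Y_T$. Given the earlier rows, $N_i$ is a positive semidefinite quadratic form in a standard Gaussian vector, with mean $N_{i-1}$. So $N_i/N_{i-1}$ is conditionally a convex combination of squares of standard Gaussians. By convexity, its conditional moment of order $-1/4$ is at most $c_1=\E|g|^{-1/2}<\infty$, where $g\sim\mathcal N(0,1)$. Therefore $\E(\pi_T/\E\pi_T)^{-1/4}\le c_1^k$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

\begin{proof}
By dominated convergence, every continuous $\psi$ with $|\psi(x)|=O(\log(1+x))$ on $(0,\infty)$ satisfies
\begin{equation}\label{eq:riemann}
\frac1k\sum_j\psi(x_j)\to\int\psi\,d\rho .
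\end{equation}

\emph{Step 1: the minors concentrate.} Fix $\theta>0$ and let $h_\theta(x)=\log(1+\theta x)$. Let $f=\min(h_\theta,\ell)$, with $\ell$ so large that $\int(h_\theta-f)\,d\rho<\varepsilon$. Call $T$ \emph{bad} if $|k^{-1}\sum_{j\in T}f(x_j)-\int f\,d\nu|\ge2\varepsilon$.

Sum the bound of Lemma~\ref{lem:energy} over the sets of any partition of a bad $T$. Since $\phi\ge0$, \eqref{eq:riemann} gives $k^{-1}\sum_{j\in T}\phi(x_j)\le\Phi+o(1)$. We obtain
\[
\prod_a\Delta(x_{T_a})^2\le\exp\bigl(kD(\mathcal I+\eta_D-c\varepsilon+o(1))\bigr).
\]
Each $T$ has at most $w^k$ partitions, and $\sum_T\prod_{j\in T}x_j\le\prod_j(1+x_j)\le e^{Ck}$. Combine \eqref{eq:Epi}, Markov's inequality and Lemma~\ref{lem:minor}. For every sufficiently large $D$, with probability tending to one,
\begin{equation}\label{eq:bad}
\sum_{T\text{ bad}}\pi_T\le e^{-c\varepsilon kD/2}\sum_T\pi_T .
\end{equation}
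Neither $c$ nor the threshold for $D$ depends on the power-law sequence.

\emph{Step 2: the functions $h_\theta$.} On the event of Lemma~\ref{lem:minor}, $Y$ has rank $k$. Apart from zeros, the $y_j$ are the eigenvalues of the compression of $\diag(x)$ to the orthogonal complement of the range of $Y$. Let $\Gamma=I+\theta\diag(x)$. Jacobi's identity for complementary minors and the Cauchy--Binet formula give
\[
\prod_j(1+\theta y_j)=\det\Gamma\,\frac{\det(Y^T\Gamma^{-1}Y)}{\det(Y^TY)}=\frac{\sum_T\pi_T\prod_{j\notin T}(1+\theta x_j)}{\sum_T\pi_T}.
\]
If $T$ is not bad, then \eqref{eq:riemann} and the choice of $\ell$ show that $k^{-1}\sum_{j\notin T}h_\theta(x_j)$ is within $3\varepsilon+o(1)$ of $\int h_\theta\,d(\rho-\nu)$. For every $T$, the product over $j\notin T$ lies between $1$ and $e^{C_\theta k}$, with $C_\theta$ independent of $D$. By \eqref{eq:bad}, the bad sets therefore contribute $o(1)$ once $D$ is large. Since $\varepsilon$ is arbitrary, the proposition holds for each $h_\theta$, and hence for their finite linear combinations.

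\emph{Step 3: general $h$.} The quantities $k^{-1}\sum_jh_1(y_j)\le k^{-1}\sum_jh_1(x_j)$ and $\int h_1\,d(\rho-\nu)$ are at most $C$ for large $k$. So it suffices to show that the functions $h_\theta/h_1$ span a dense subspace of $C[0,\infty]$.

Let a finite signed measure $\chi$ on $[0,\infty]$ annihilate all of them. Differentiating in $\theta$ gives
\[
\int_{[0,\infty)}\frac1{1-(1-\theta)\xi}\cdot\frac{\xi}{h_1(x)}\,d\chi(x)=0,\qquad\xi=\frac x{1+x}.
\]
The weight $\xi/h_1$, taken to be $1$ at $x=0$, is bounded and positive on $[0,\infty)$. Expanding at $\theta=1$ shows that all $\xi$-moments of the measure $(\xi/h_1)\chi$ vanish. So $\chi=0$ on $[0,\infty)$. Taking $\theta=1$ in the original relation then gives $\chi(\{\infty\})=0$. The Hahn--Banach theorem completes the proof.
\end{proof}

\end{document}
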